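# Adaptive Switching Controllers for Minimum-Phase Plants with an Asymptotically Optimal Number of Time-Triggered Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown minimum-phase plant, with known bounds on its orders, must track a bounded reference over a shared bus. The bus grants a delay-free time-triggered slot, which can carry a short packet, whenever the tracking error exceeds a threshold. We design adaptive controllers that keep the input and output bounded under every bounded disturbance, without persistent excitation or a dwell time. We also determine the worst-case asymptotic number of slots needed per disturbance impulse. For deterministic controllers it is one if the impulses are more than $\max\{1,\min\{m_1,m_2\}\}$ samples apart, where $m_1,m_2$ are the order bounds, and two for every shorter dwell time. Against disturbances fixed in advance, randomized controllers come arbitrarily close to one with no dwell time.

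## I. Introduction

Control applications in a distributed embedded system compete for one communication bus. Time-triggered (TT) slots deliver messages at once but are scarce. Event-triggered (ET) communication is cheap but delays them. Protocols such as FlexRay offer both, so a loop can run in ET mode and claim a TT slot only when its tracking error is large. Such a co-design has to keep the signals bounded, and it has to claim few slots.

For known plants, slot requirements have been studied by schedulability analysis [3]. For unknown plants, Voit et al. [2] treated stabilization, and Voit and Annaswamy [1] treated tracking. Theorem 3 of [1] states that a switching adaptive controller has bounded solutions if the reference is sufficiently rich of constant order and the disturbance is an impulse train whose dwell time exceeds an unspecified constant. It does not bound the number of TT slots.

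Several other lines of work are close to this problem. For a fixed delay, Miller and Shahab [5], [6] strengthened the classical theory [4] to exponential stability and convolution bounds. They assume a known compact parameter set and a known sign of the input gain. Yakubovich's method of aim inequalities [7] and the consistent model chasing of Ho et al. [8] ensure that a performance goal is violated finitely often. This requires the goal to be attainable for the known plant, which recurring large impulses rule out. Exact identification under sparse disturbances is studied in [9], [10], where the aim is recovery of the parameters. To our knowledge, none of this work determines how many threshold violations an impulse must cost.

We consider the plant class and switching rule of [1], with new controllers and an explicit convention for messages at a switch (Section III-A). The reference and the disturbance are bounded, with unknown bounds. We prove the following.

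- The input and output remain bounded without either the richness or the dwell-time assumption.
- For pure impulse trains, the optimal deterministic cost is asymptotically one slot per impulse from an explicit dwell time on, and two slots below it.
- A single deterministic controller can spend $c_1$ slots per separated impulse, and $c_2\ge c_1$ slots per arbitrary impulse in small background noise, if and only if $1/c_1+1/c_2\le1$.
- For each $c>1$, a randomized controller almost surely spends at most $c$ slots per impulse, plus a constant, on every disturbance fixed in advance. Small background noise is allowed.

The lower-order terms in these bounds depend on the trajectory.

Several of our tools are borrowed. Weighted voting, its potential analysis, and the factor two between deterministic and randomized prediction are classical [11], [12]. Paes Leme, Podimata and Schneider [13] use medians of a density over linear models to obtain $O(C+d\log(1/\epsilon))$ mistakes in contextual search with $C$ corruptions and bounded regressors. Our randomized rule combines importance weighting [14], the freezing of unlikely arms [15], individual learning rates [16] and batching [17]. The guard below uses consistent parameter sets, as in [8], and the key technical lemma argument of [4]. Products of residuals appear in hybrid system identification [18]. What we add is a way to couple these tools to a possibly unstable plant with switching delay without losing the optimal constants, together with the exact dwell time and the matching lower bounds.

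Section II states the problem and proves three lemmas on separated impulses. Section III presents the protocol, the controllers and the main result. Section IV is a summary.

## II. Problem Formulation

### A. The plant model

Each application on the bus is treated separately. Its plant is

$$A(q^{-1})y(k+1)=B(q^{-1})u(k)+D(k),\qquad k\ge0, \tag{1}$$

$$A(q^{-1})=1+\sum_{l=1}^{m_1}a_lq^{-l},\qquad B(q^{-1})=\sum_{l=0}^{m_2}b_lq^{-l}.$$

Here $q^{-1}$ is the backward shift and $u(k)$ is the input that the actuator applies. The initial values of $y$ and $u$ are arbitrary and are available to the controller. The tracking error is $e(k)=y(k)-y_{\rm ref}(k)$.

**Assumption 1.** The order bounds $m_1,m_2\ge0$ are known, $b_0\ne0$, and all zeros of $z^{m_2}B(z^{-1})$ lie in the open unit disk.

**Assumption 2.** The sequences $y_{\rm ref}$ and $D$ are bounded.

The controller knows neither the sign of $b_0$ nor any bound on the parameters or signals. The polynomials $A$ and $B$ need not be coprime. Since $1/B$ is stable and $Bu(k)=Ay(k+1)-D(k)$, the regressor

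$$\Phi(k)=[-y(k),\dots,-y(k-m_1+1),\,u(k),\dots,u(k-m_2)]^T$$

satisfies, with $C$ independent of $k$,

$$\max_{0\le j\le k}\|\Phi(j)\|\le C\Big(1+\max_{0\le j\le k+1}|e(j)|\Big). \tag{2}$$

### B. Candidate models

Let $p=m_1+m_2+1$ and $\theta^*=[a_1,\dots,a_{m_1},b_0,\dots,b_{m_2}]^T$. In the same way, every *model* $\theta\in\mathbb R^p$ lists the coefficients of two polynomials $A_\theta,B_\theta$. Its *residual* is

$$r_\theta(k)=A_\theta y(k+1)-B_\theta u(k)=y(k+1)-\theta^T\Phi(k).$$

Thus $r_{\theta^*}=D$. With $\Delta_\theta=A_\theta B-AB_\theta$, substitution gives

$$Ar_\theta(k)-A_\theta D(k)=\Delta_\theta u(k),\qquad k\ge m_1, \tag{3}$$

$$Br_\theta(k)-B_\theta D(k)=\Delta_\theta y(k+1),\qquad k\ge m_2. \tag{4}$$

Two models are *equivalent* if they have the same transfer function $B_\theta/A_\theta$. A model is equivalent to $\theta^*$ exactly when $\Delta_\theta=0$.

### C. Separated impulses and dwell time

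**Definition 1.** Let $T\ge0$ be an integer. A sequence is *$T$-separated* if any two of its nonzero entries are more than $T$ samples apart.

This is the disturbance model of [1] with dwell time $T$. Every sequence is $0$-separated. We write

$$\mu=\min\{m_1,m_2\},\qquad T^*=\max\{1,\mu\},$$

$$N_\epsilon(k)=\#\{0\le j<k:\ |D(j)|>\epsilon\}.$$

So $N_0$ counts all impulses, while $N_\epsilon$ ignores background noise of size at most $\epsilon$.

The models that explain the data up to time $t$ by separated impulses form the set

$$H(t)=\{\theta:\ r_\theta(i)\,r_\theta(j)=0\ \text{ whenever }0\le i<j<t,\ j-i\le T^*\}.$$

**Lemma 1.** Along every trajectory, $H(t)$ equals a fixed set $H_\infty$ for all large $t$. This set consists of the models whose residual is $T^*$-separated.

*Proof.* The set $H(t)$ is the common zero set of polynomials in $\theta$ of degree at most two. Their linear span increases with $t$ inside a finite-dimensional space, so it is eventually constant. The limit set is $\bigcap_tH(t)$. ∎

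Fix a positive sequence $\rho$ with $\rho(k+1)/\rho(k)\to\infty$.

**Lemma 2.** If $D$ is bounded and $u(k)=\rho(k)$ for all $k\ge0$, then every $\theta\in H_\infty$ is equivalent to $\theta^*$.

*Proof.* Suppose $\Delta_\theta\neq0$, and let $\alpha q^{-l}$ be its nonzero term with the least $l$. Put $x(k)=r_\theta(k)/\rho(k-l)$. Dividing (3) by $\rho(k-l)$ gives

$$x(k)+\sum_{i=1}^{m_1}a_i\frac{\rho(k-l-i)}{\rho(k-l)}\,x(k-i)=\alpha+o(1).$$

The coefficients in the sum tend to zero. Hence $x$ is bounded, and then $x(k)\to\alpha\ne0$. So $r_\theta(k)\ne0$ for all large $k$. This contradicts $T^*$-separation, since $T^*\ge1$. ∎

An equivalent model may have a different residual from the true one. The next lemma shows that it cannot have appreciably more impulses.

**Lemma 3.** Let $b_0\ne0$, and let $\theta\in H_\infty$ be equivalent to $\theta^*$. If $t\ge\mu$ and $r_\theta(t)\ne0$, then $D$ is nonzero somewhere in $[t-\mu,t]$. Consequently,

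$$\#\{0\le t<k:\ r_\theta(t)\neq0\}\le N_0(k)+1.$$

*Proof.* By separation, $r_\theta$ vanishes on $[t-\mu,t-1]$. If $\mu=m_1$, then (3) gives $A_\theta D(t)=r_\theta(t)\ne0$. If $\mu=m_2$, then (4) gives $B_\theta D(t)=b_0r_\theta(t)\ne0$. In either case the polynomial acting on $D$ has degree at most $\mu$, which proves the first claim.

The intervals $[t-\mu,t]$ belonging to distinct nonzero entries of $r_\theta$ are disjoint, and at most one such entry has $t<\mu$. This proves the second claim. ∎

## III. The Switching Adaptive Controller

### A. Hybrid communication protocol

Fix a threshold $e_{\rm th}>0$ and an ET delay bound $d_2\ge2$. As in [1], the bus is in TT mode at time $k$ if $|e(k)|>e_{\rm th}$, and in ET mode otherwise.

Let $\sigma(k)$ be the time of the latest output on which $u(k)$ may depend. The sequence $\sigma$ is nondecreasing and satisfies

$$\max\{0,k-d_2+1\}\le\sigma(k)\le k,\qquad \sigma(k)=k\ \text{ in TT mode}. \tag{5}$$

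Subject to this, the bus may choose the delays in any causal way. To compute $u(k)$, the controller uses $\sigma(k)$, the outputs up to $\sigma(k)$, its past inputs, the modes so far, and the reference up to $k+1$.

We speak of *full delay* when $\sigma(k)$ is the largest of $0$, $k-d_2+1$ and the latest TT instant. A stay in TT mode is then the model of [1] with delay $1$. After the inputs are relabelled, a long stay in ET mode is its model with delay $d_2$.

The treatment of messages in transit at a switch is not specified in [1]. Our convention, the monotonicity of $\sigma$, is that older information never overrides newer information. Under full delay, a controller next to the sensor realizes it as in packetized predictive control [19], using the $d_2$ samples of reference preview assumed in [1]. Each ET message carries the input planned for $d_2-1$ samples later. Each TT message replaces the $d_2-1$ inputs already planned. For $d_2=2$, every message is a single number.

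Call $j\ge0$ a *miss* if $|e(j+1)|>e_{\rm th}$. The number of TT slots used at times $1,\dots,k$ is

$$N_{\rm TT}(k)=\#\{\text{misses } j<k\}.$$

The *window* of $k$ is $W(k)=\{\sigma(k),\dots,k\}$. If $j$ is a miss and $k>j$, then $\sigma(k)\ge\sigma(j+1)=j+1$. Hence

$$\text{distinct misses have disjoint windows.} \tag{6}$$

### B. Controller design

*Predictions.* Start from the measured data at time $\sigma(k)$ and simulate a model $\theta$ without disturbance. Use the past inputs and a trial value $v$ for $u(k)$. Let $g_\theta(k,v)$ be the resulting prediction of $e(k+1)$. It is polynomial in $\theta$ and affine in $v$. Its slope is $b_0(\theta)$, the constant coefficient of $B_\theta$.

Write

$$1/A_\theta=\sum_{l\ge0}f_l(\theta)q^{-l},\qquad \Lambda(\theta)=\sum_{l=0}^{d_2-1}|f_l(\theta)|\ge1.$$

The function $\Lambda$ is continuous. The true and simulated values of $y(k+1)$ differ by $\sum_{j\in W(k)}f_{k-j}(\theta)r_\theta(j)$. Therefore

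$$|e(k+1)-g_\theta(k,u(k))|\le\Lambda(\theta)\max_{j\in W(k)}|r_\theta(j)|. \tag{7}$$

We say that $\theta$ is *refuted at $k$* if $e(k+1)\ne0$ and $e(k+1)\,g_\theta(k,u(k))\le0$. In that case (7) implies

$$|e(k+1)|\le\Lambda(\theta)\max_{j\in W(k)}|r_\theta(j)|. \tag{8}$$

*The guard.* For integers $n\ge1$, define the compact sets

$$S_n(t)=\{\theta:\ \|\theta\|\le n,\ |b_0(\theta)|\ge1/n,\ |r_\theta(j)|\le n\text{ for }0\le j<t\}.$$

Let $n(k)$ be the least $n$ for which $S_n(\sigma(k))$ is nonempty. Choose $\bar\theta(k)$ in that set by any fixed rule, and put

$$\Gamma(k)=(n(k)+1)\Lambda(\bar\theta(k)).$$

Let $v_\pm$ solve $g_{\bar\theta(k)}(k,v_\pm)=\pm\Gamma(k)$, and let $I(k)$ be the closed interval between $v_-$ and $v_+$.

Each decision rule below supplies, at time $k$, two closed sets $U_+,U_-$ whose union is $\mathbb R$. The applied input is

$$u(k)=\min\Big(I(k)\cap\big(U_+\cup\{v_-\}\big)\cap\big(U_-\cup\{v_+\}\big)\Big). \tag{9}$$

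The two unions are closed, each meets the connected set $I(k)$, and together they cover it. They therefore meet inside $I(k)$, so (9) is well defined.

To *follow* a model $\theta$ means to use (9) with $U_\pm=\{v:\pm g_\theta(k,v)\le0\}$.

*The deterministic controller.* Choose $c_1\in[1,2]$, and define $c_2\in[2,\infty]$ by $1/c_1+1/c_2=1$.

The controller first probes with $u(k)=\rho(k)$. It stops at the first time $k_0$ at which all members of $H(\sigma(k_0))$ are equivalent to one another, which includes the case of an empty set. For $k\ge k_0$, it holds a member $\hat\theta(k)$ of $H(\sigma(k))$ and replaces it only when it leaves that set. If the set is empty, it puts $\hat\theta(k)=0$.

If $c_1=1$, the controller follows $\hat\theta(k)$ for $k\ge k_0$.

If $c_1>1$, it takes a vote. The voters are the points of $\Omega=\mathbb R^p\cup\{\star\}$, where $\star$ uses the model $\hat\theta(k)$. The prior $\pi$ has mass $1/2$ at $\star$ and equals half the standard Gaussian measure on $\mathbb R^p$. Put $c(\star)=c_1$, and $c(\theta)=c_2$ for $\theta\in\mathbb R^p$.

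Number the misses from $k_0$ on. Let $X_i(\omega)$ be $c(\omega)$ times the number of the first $i$ misses at which $\omega$ was refuted. While exactly $i-1$ misses have been observed, use (9) with

$$\eta_i=\frac1{c_2\sqrt i},\qquad P_i(d\omega)=\frac{e^{-\eta_iX_{i-1}(\omega)}\pi(d\omega)}{\int e^{-\eta_iX_{i-1}}d\pi},$$

$$U_\pm=\Big\{v:\ \int c(\omega)\,\mathbf 1\{\pm g_\omega(k,v)\le0\}\,P_i(d\omega)\ge1\Big\}. \tag{10}$$

This rule is causal, because each miss is reported at once in a TT slot. The integrand is bounded and upper semicontinuous in $v$, so $U_\pm$ are closed by the reverse Fatou lemma.

To see that $U_+\cup U_-=\mathbb R$, fix $v$ and split $\Omega$ into $\{g_\omega\le0\}$ and $\{g_\omega>0\}$. Let the part containing $\star$ have $P_i$-mass $a$. The integrals of $c$ over the two parts are at least $c_1a$ and $c_2(1-a)$. If both were below $1$, we would have $1<1/c_1+1/c_2$.

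*The randomized controller.* This controller does not probe. Fix $\delta\in(0,1/2]$, an integer $L\ge d_2$, and a dense sequence $\theta_1,\theta_2,\dots$ in $\mathbb R^p$. Put $\gamma_i=\delta^22^{-i}$ and start with the weights $w_i=2^{-i}$.

Let $\tau_0=0$. For $j\ge1$, draw $\tau_j$ independently and uniformly from $\{jL,\dots,jL+L-1\}$. Block $j$ is $[\tau_j,\tau_{j+1})$. At its start, compute

$$Z=\sum_i\gamma_iw_i,\qquad \mathcal A=\{i:\ w_i\ge Z/\delta\},\qquad Z'=\sum_{i\in\mathcal A}\gamma_iw_i.$$

Since $\sum_i\gamma_i=\delta^2$, we have $Z'\ge(1-\delta)Z>0$. Draw an index $\iota_j$, giving $i\in\mathcal A$ the probability $\gamma_iw_i/Z'$, and follow $\theta_{\iota_j}$ throughout the block.

Let $3L\ell_j$ be the number of misses in the block, so that $0\le\ell_j\le1$. Put $z_{ij}=(Z'/w_i)\mathbf 1\{\iota_j=i\}$, which lies in $[0,\delta]$. At the end of the block, update

$$w_i\leftarrow w_i\big(1+(1-\delta)\gamma_i\ell_j\big)\big(1-z_{ij}\ell_j\big). \tag{11}$$

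### C. Main result

The constants implied by $O(\cdot)$ do not depend on $k$. They may depend on the plant, the design parameters, $\epsilon$ and the trajectory.

**Theorem 1.** Let Assumptions 1 and 2 hold. For all initial conditions and all delays satisfying (5), the deterministic controller has the following properties.

(i) The probing ends in finite time, and $y$, $u$, $\bar\theta$, $\hat\theta$ are bounded.

(ii) If $D$ is $T^*$-separated, then

$$N_{\rm TT}(k)\le c_1N_0(k)+O\big(1+\sqrt{N_0(k)}\big).$$

If in addition $c_1=1$, then $N_{\rm TT}(k)\le N_0(k)+O(1)$, and $e(k+1)=0$ for every large $k$ such that $D$ vanishes on $[\sigma(k)-\mu,k]$.

(iii) If $c_1>1$ and $0\le\epsilon<e_{\rm th}/\Lambda(\theta^*)$, then, with no separation assumed,

$$N_{\rm TT}(k)\le c_2N_\epsilon(k)+O\big(1+\sqrt{N_\epsilon(k)}\big).$$

**Theorem 2.** Let $c>1$, and choose $\delta$ and $L$ so that $(1+\delta)(1-\delta)^{-3}(1+2d_2/L)\le c$. Let Assumptions 1 and 2 and (5) hold, with the plant, initial conditions, reference and disturbance fixed before the random draws. Then the randomized controller keeps $y$, $u$, $\bar\theta$ bounded for every outcome of the draws. If $0\le\epsilon<e_{\rm th}/\Lambda(\theta^*)$, then almost surely

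$$N_{\rm TT}(k)\le cN_\epsilon(k)+O(1).$$

The converse is stated in the following terms.

**Definition 2.** A controller has *factor $c$ for $(T,\epsilon)$* if it keeps $y$ and $u$ bounded and achieves $N_{\rm TT}(k)\le c'N_\epsilon(k)+O(1)$ for every $c'>c$, whenever Assumptions 1 and 2 and (5) hold, $D$ is $T$-separated and $\Lambda(\theta^*)\epsilon<e_{\rm th}$. For a randomized controller this is required almost surely, for each disturbance fixed in advance.

**Theorem 3.** For all $m_1$, $m_2$, $d_2$, the following hold for causal controllers.

(a) No controller, deterministic or randomized, has a factor below $1$ for $(T,0)$, however large $T$ is.

(b) If $T<T^*$, no deterministic controller has a factor below $2$ for $(T,0)$.

(c) Suppose a deterministic controller has finite factors $c_1$ for $(T,0)$ and $c_2$ for $(0,\epsilon)$, for some $T$ and some $0<\epsilon<e_{\rm th}$. Then $1/c_1+1/c_2\le1$.

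(d) Suppose the delay is full and $\Lambda(\theta^*)\epsilon>e_{\rm th}$. For every deterministic controller, some disturbance with $|D|\le\epsilon$ gives $N_{\rm TT}(k)\ge\lfloor k/d_2\rfloor$, although $N_\epsilon\equiv0$.

In particular, the least deterministic factor for $(T,0)$ is $1$ if $T\ge T^*$ and $2$ if $T<T^*$.

The idea of the proof is as follows. Any inputs taken from the intervals $I(k)$ keep the plant bounded. After a finite time, the sign of the error at each end of $I(k)$ is certain, so the guard no longer weakens the decision rule. Every later miss refutes the model being followed, or a large share of the voters. An accurate model can be refuted at a miss only if the window contains an impulse, and by (6) no impulse is charged twice. The lower bounds (b) and (c) come from single trajectories that two different plants can produce.

*Proof of Theorems 1–3.* There are four stages.

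- **Stage 1:** The signals are bounded.
- **Stage 2:** The deterministic controller meets its slot bounds.
- **Stage 3:** The randomized controller meets its slot bound.
- **Stage 4:** The lower bounds hold.

**Step 1-1:** *The probing ends, and $\hat\theta(k)$ is eventually constant.*

Suppose the probing never ends. Since $\sigma(k)\to\infty$, Lemma 1 gives $H(\sigma(k))=H_\infty$ for large $k$. By Lemma 2, all members of this set are equivalent. So the stopping condition is met, a contradiction. The second claim follows from Lemma 1 applied to the actual trajectory.

**Step 1-2:** *If $u(k)\in I(k)$ for all large $k$, then $y$, $u$, $\bar\theta$ are bounded, and for all large $k$*

$$|e(k+1)-g_{\bar\theta(k)}(k,u(k))|<\Gamma(k). \tag{12}$$

For a large enough $n^*$, we have $\theta^*\in S_{n^*}(t)$ for all $t$. The nondecreasing sequence $n(k)$ is therefore eventually equal to a constant $n$, and $\|\bar\theta(k)\|\le n$.

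The sets $S_n(t)$ are nonempty, compact and nested, so their intersection $S$ is nonempty. Every limit point of $\bar\theta(k)$ lies in $S$. Hence $\beta(k)=\operatorname{dist}(\bar\theta(k),S)\to0$. Comparison with a nearest point of $S$ gives

$$|r_{\bar\theta(k)}(j)|\le n+\beta(k)\|\Phi(j)\|\qquad\text{for all }j\ge0.$$

By (7),

$$|e(k+1)-g_{\bar\theta(k)}(k,u(k))|\le\Lambda(\bar\theta(k))\Big(n+\beta(k)\max_{j\le k}\|\Phi(j)\|\Big). \tag{13}$$

The sequences $\Lambda(\bar\theta(k))$ and $\Gamma(k)$ are bounded, and $|g_{\bar\theta(k)}(k,u(k))|\le\Gamma(k)$ for large $k$. Thus (2) and (13) yield a constant $C'$ such that

$$|e(k+1)|\le C'+\tfrac12\max_{j\le k+1}|e(j)|$$

for all large $k$. Any new maximum of $|e|$ reached at such a time is at most $2C'$. So $e$ is bounded, and by (2) so is $\Phi$. The term containing $\beta(k)$ in (13) now tends to zero, which gives (12).

This proves Theorem 1(i) and the boundedness claim of Theorem 2.

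**Step 1-3:** *For all large $k$, $e(k+1)>0$ implies $u(k)\in U_+$, and $e(k+1)<0$ implies $u(k)\in U_-$.*

By (12), the input $v_-$ produces a negative error and $v_+$ a positive one. The claim follows from (9). In particular, for large $k$, a model that is being followed is refuted whenever $e(k+1)\ne0$.

**Step 2-1:** *Accurate models are refuted at few misses.*

Let $R=\sup_k\|\Phi(k)\|$ and $\Lambda(\theta^*)\epsilon<e_{\rm th}$. The set

$$G=\{\theta:\ \Lambda(\theta)(\epsilon+R\|\theta-\theta^*\|)<e_{\rm th}\}$$

is an open neighbourhood of $\theta^*$. We have $|r_\theta(t)|\le|D(t)|+R\|\theta-\theta^*\|$. So by (8), if $\theta\in G$ is refuted at a miss $j$, then $|D(t)|>\epsilon$ for some $t\in W(j)$. By (6), each $\theta\in G$ is refuted at no more than $N_\epsilon(k)$ of the misses $j<k$. This holds for both controllers.

Now consider the deterministic controller with $D$ $T^*$-separated. Then $\theta^*\in H(t)$ for all $t$. By the stopping rule, the final value of $\hat\theta$ is a member of $H_\infty$ equivalent to $\theta^*$. By (8), (6) and Lemma 3, the model $\hat\theta(j)$ is refuted at no more than $N_0(k)+O(1)$ of the misses $j<k$.

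**Step 2-2:** *Theorem 1(ii) holds for $c_1=1$.*

By Step 1-3, every late miss refutes $\hat\theta$. Step 2-1 then gives $N_{\rm TT}(k)\le N_0(k)+O(1)$.

Suppose $k$ is large and $D$ vanishes on $[\sigma(k)-\mu,k]$. By Lemma 3, $r_{\hat\theta}$ vanishes on $W(k)$. A nonzero $e(k+1)$ would refute $\hat\theta$ and contradict (8).

**Step 2-3:** *Let $c_1>1$. There is a constant $M_0$ such that, after $M\ge1$ misses from $k_0$ on, every measurable $F\subset\Omega$ with $\pi(F)>0$ satisfies*

$$M\le\sup_FX_M+M_0+c_2\Big(1+\ln\frac1{\pi(F)}\Big)\sqrt M. \tag{14}$$

Put $x_i=X_i-X_{i-1}\in[0,c_2]$. By Step 1-3 and (10), $\int x_i\,dP_i\ge1$ for all but finitely many $i$. Let $M_0$ be the number of exceptions. Define $\Psi_0=0$ and

$$\Psi_i=-\frac1{\eta_i}\ln\int e^{-\eta_iX_i}d\pi=-\frac1{\eta_i}\ln\int e^{-\eta_iX_{i-1}}d\pi-\frac1{\eta_i}\ln\int e^{-\eta_ix_i}dP_i .$$

By Jensen's inequality, $(\int e^{-\eta X}d\pi)^{1/\eta}$ is nondecreasing in $\eta$. Since $\eta_i$ decreases, the first term on the right is at least $\Psi_{i-1}$. For the second term, use $-\ln a\ge1-a$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. This gives

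$$\Psi_i\ge\Psi_{i-1}+\int x_i\,dP_i-\tfrac12\eta_ic_2^2 .$$

Summing, we obtain $\Psi_M\ge M-M_0-c_2\sqrt M$. Restricting the integral in $\Psi_M$ to $F$ gives $\Psi_M\le\sup_FX_M+c_2\sqrt M\ln(1/\pi(F))$. Together these prove (14).

**Step 2-4:** *Theorem 1(ii) and (iii) hold for $c_1>1$.*

Let $M$ be the number of misses in $[k_0,k)$, so that $N_{\rm TT}(k)\le k_0+M$. For (ii), take $F=\{\star\}$, where Step 2-1 gives $X_M(\star)\le c_1N_0(k)+O(1)$. For (iii), take $F=G$, where it gives $\sup_GX_M\le c_2N_\epsilon(k)$.

For $a,b\ge0$, the inequality $M\le a+b\sqrt M$ implies $M\le a+b\sqrt a+b^2$. Applying this to (14) completes the proof of Theorem 1.

**Step 3-1:** *For all $i$ and $J$,*

$$(1-\delta)^3\gamma_i\sum_{j\le J}\ell_j\le\sum_{j\le J}z_{ij}\ell_j+i\ln2. \tag{15}$$

The update (11) changes $\sum_iw_i$ by at most $(1-\delta)Z\ell_j-Z'\ell_j\le0$. Hence $0<w_i\le1$ at all times. Take logarithms in (11) and sum over the blocks. The bounds $\ln(1+x)\ge(1-\delta)x$ and $\ln(1-x)\ge-x/(1-\delta)$, valid on $[0,\delta]$, give (15).

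**Step 3-2:** *Let $3L\kappa_j$ be the number of times $t\ge0$ in $[\tau_j-d_2+1,\tau_{j+1})$ with $|D(t)|>\epsilon$. Almost surely, for every $i$ and with constants independent of $J$,*

$$\sum_{j\le J}z_{ij}\kappa_j\le(1+\delta)\gamma_i\sum_{j\le J}\kappa_j+O(1), \tag{16}$$

$$3L\sum_{j\le J}\kappa_j\le(1+2d_2/L)\,N_\epsilon(\tau_{J+1})+O(1). \tag{17}$$

We use a standard fact. Suppose $x_j\in[0,\delta]$ is adapted and its conditional mean is at most a predictable number $h_j$. Since $e^x\le1+(1+\delta)x$ on $[0,\delta]$, the process $\exp\sum_{j\le J}(x_j-(1+\delta)h_j)$ is a nonnegative supermartingale. It is almost surely bounded, so

$$\sum_{j\le J}x_j\le(1+\delta)\sum_{j\le J}h_j+O(1).$$

For (16), condition on all the $\tau_j$. Since $D$ is fixed in advance, the numbers $\kappa_j\in[0,1]$ are then constants. Given the history before the draw of $\iota_j$, the mean of $z_{ij}$ is at most $\gamma_i$. Apply the fact with $x_j=z_{ij}\kappa_j$, and intersect the resulting events over the countably many $i$.

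For (17), let $Q_j$ count the times $t\ge0$ in $[\tau_j-d_2+1,\tau_j)$ with $|D(t)|>\epsilon$. Then

$$3L\sum_{j\le J}\kappa_j=N_\epsilon(\tau_{J+1})+\sum_{j\le J}Q_j.$$

The $Q_j$ are independent and at most $d_2$. Each positive integer is a block boundary with probability at most $1/L$. Therefore

$$\sum_{j\le J}\mathbb EQ_j\le\frac{d_2}{L}N_\epsilon((J+1)L)\le\frac{d_2}{L}N_\epsilon(\tau_{J+1}).$$

Apply the fact with $x_j=\delta Q_j/d_2$.

**Step 3-3:** *Theorem 2 holds.*

Fix an outcome for which (17) holds and (16) holds for all $i$. The set $G$ of this outcome is open and nonempty, so it contains some $\theta_i$.

In a late block with $\iota_j=i$, every miss refutes $\theta_i$, by Step 1-3. The windows of these misses are disjoint and lie in $[\tau_j-d_2+1,\tau_{j+1})$. By Step 2-1, each contains a time with $|D|>\epsilon$. Thus $z_{ij}\ell_j\le z_{ij}\kappa_j$ for all large $j$. Combining (15)–(17) gives

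$$N_{\rm TT}(\tau_{J+1})=3L\sum_{j\le J}\ell_j\le cN_\epsilon(\tau_{J+1})+O(1).$$

Blocks have length below $2L$, so the bound extends to every $k$.

**Step 4-1:** *Theorem 3(a) holds.*

Fix a plant, the zero reference and an integer $J\ge2$. At the multiples of $T+1$, draw $D(k)$ independently and uniformly from $\{3e_{\rm th},6e_{\rm th},\dots,3Je_{\rm th}\}$. Put $D(k)=0$ elsewhere.

Given the past and $u(k)$, at most one of the $J$ values avoids a miss. By the strong law for bounded martingale differences, $\liminf_k N_{\rm TT}(k)/N_0(k)\ge1-1/J$ almost surely. By Fubini's theorem, some fixed $D$ has this property for almost all draws of the controller. Since $J$ is arbitrary, (a) follows.

In the next two steps, the initial conditions are zero, the delay is full, and $y(k+1)$ is specified as a function of $u(k)$. Because the controller is deterministic, this defines fixed disturbance sequences that reproduce the trajectory.

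**Step 4-2:** *Theorem 3(c) holds.*

Let $\lambda=\epsilon/e_{\rm th}$ and $Y>(2+\lambda)e_{\rm th}/\lambda$. The two plants

$$y(k+1)=u(k)+D(k),\qquad y(k+1)=(1+\lambda)u(k)+D'(k)$$

satisfy Assumption 1 and have $\Lambda=1$. Call $k$ *marked* if it is a multiple of $T+1$. Put $y_{\rm ref}(k+1)=Y$ for marked $k$, and $y_{\rm ref}=0$ otherwise. Define one trajectory for both plants as follows.

1. If $k$ is unmarked, put $y(k+1)=u(k)$. Then $D(k)=0$. If $|D'(k)|>\epsilon$, then $|u(k)|>e_{\rm th}$, so $k$ is a miss.
2. If $k$ is marked and $|u(k)-Y|>e_{\rm th}$, put $y(k+1)=u(k)$. Then $D(k)=0$ and $k$ is a miss.
3. If $k$ is marked and $|u(k)-Y|\le e_{\rm th}$, put $y(k+1)=(1+\lambda)u(k)$. Then $D'(k)=0$ and $|D(k)|\le\lambda(Y+e_{\rm th})$. Also $e(k+1)\ge\lambda Y-(1+\lambda)e_{\rm th}>e_{\rm th}$, so $k$ is a miss.

The sequence $D$ is bounded and $T$-separated. The guarantee for the first plant makes $u$ bounded, and hence $D'$ is bounded too. Let $N'_\epsilon$ denote the count for $D'$. The three cases give

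$$N_0(k)+N'_\epsilon(k)\le N_{\rm TT}(k),\qquad N_{\rm TT}(k)\to\infty.$$

For all $c_1'>c_1$ and $c_2'>c_2$, the two guarantees now imply $(1/c_1'+1/c_2')N_{\rm TT}(k)\le N_{\rm TT}(k)+O(1)$. This proves (c).

**Step 4-3:** *Theorem 3(b) holds.*

Let the controller have factor $c$ for $(T,0)$, and let $c'>c$.

If $\mu=0$, then $T=0$. Use the trajectory of Step 4-2 with $T=0$ and $\lambda=1/2$. Every time is marked and is a miss, and at every time at least one of $D$, $D'$ vanishes. Both sequences are bounded, as before. Adding the two guarantees gives $2k\le c'k+O(1)$, so $c\ge2$.

If $\mu\ge1$, then $T<\mu$. Take $y_{\rm ref}=0$ and the two plants with $A=B=1\pm\frac12q^{-\mu}$. Both satisfy Assumption 1. With $\xi(k)=y(k+1)-u(k)$, their disturbances are

$$D_\pm(k)=\xi(k)\pm\tfrac12\xi(k-\mu).$$

Fix an integer $J\ge1$. Put $\xi(k)=0$ unless $k=j\mu$ with $j\ge0$. Give $\xi(j\mu)$ the sign of $u(j\mu)$, taken as positive if $u(j\mu)=0$, and the magnitude

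$$|\xi(j\mu)|=2^{\,J-(j\bmod J)}e_{\rm th}\ge2e_{\rm th}.$$

Every $j\mu$ is then a miss. Both $D_+$ and $D_-$ are bounded and supported on multiples of $\mu$, so they are $T$-separated.

If $J$ does not divide $j$, then $|\xi(j\mu)|=\frac12|\xi((j-1)\mu)|$, and one of $D_\pm(j\mu)$ vanishes. Before time $nJ\mu$, the two disturbances therefore have at most $n(J+1)$ impulses together, while there are at least $nJ$ misses. Adding the two guarantees gives $2nJ\le c'n(J+1)+O(1)$ as $n\to\infty$. Hence $c'\ge2J/(J+1)$ for every $J$, and $c\ge2$.

**Step 4-4:** *Theorem 3(d) holds.*

Let $t$ be a multiple of $d_2$, with $D$ already chosen before $t$. Compare the two continuations

$$D(t+i)=\pm\epsilon\operatorname{sgn}f_{d_2-1-i}(\theta^*),\qquad 0\le i<d_2.$$

Suppose neither produces a miss in $[t,t+d_2-2]$. Under full delay, the inputs $u(t),\dots,u(t+d_2-1)$ then use no output later than $y(t)$, so they are the same in both cases. The two values of $y(t+d_2)$ differ by $2\epsilon\Lambda(\theta^*)>2e_{\rm th}$, and one of them makes $t+d_2-1$ a miss.

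So one of the continuations has a miss in $[t,t+d_2)$. Choose it and repeat. ∎

### D. Comments on the main result

*Comparison with [1].* Theorem 1(i) reaches the boundedness conclusion of [1, Theorem 3], for a different controller, without its richness and dwell-time assumptions. The dwell time now governs the cost on the bus. Its critical value $T^*$ depends only on the order bounds. With $c_1=1$ and dwell time $T\ge T^*$, the long-run fraction of TT slots is at most $1/(T+1)$. None of the factors depends on the amplitude of the impulses or on $d_2$. If a slot can carry only one number, a TT packet can be sent entry by entry, which multiplies the upper bounds by at most $d_2-1$.

*Choice of $c_1$.* By Theorem 3(c), the design parameter $c_1$ reflects an unavoidable trade-off. A deterministic controller that is optimal for separated impulses has no finite factor for arbitrary impulses in noise. For $c_1=c_2=2$, the probing and the voter $\star$ can be omitted. With a Gaussian prior, the proof of (iii) is unchanged, and (ii) follows from it by taking $\epsilon=0$.

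*Origin of $T^*$.* The term $\min\{m_1,m_2\}$ is the largest possible degree of a common factor of $A$ and $B$. Such a factor shapes the response to disturbances but cannot be identified through the input. Step 4-3 uses common factors, which Assumption 1 permits here as in [1]. We do not claim the same threshold for narrower plant classes.

*Limitations.* The results are asymptotic. They give no transient bound of the kind proved in [5], [6] under stronger prior knowledge, and the open-loop probing can produce a large transient. Part (ii) with $c_1<2$ relies on the disturbance being exactly zero between impulses. The controllers store past data, their counters and scores may grow without bound, and we do not claim that they are computationally efficient.

## IV. Summary

We studied adaptive tracking of bounded references by unknown minimum-phase plants with known order bounds, over a bus that grants a TT slot whenever the error exceeds a threshold. The input and output can be kept bounded under every bounded disturbance, without persistent excitation or a dwell time. For deterministic controllers, the worst-case asymptotic cost of a pure impulse train is one slot per impulse when the dwell time is at least $\max\{1,\min\{m_1,m_2\}\}$, and two otherwise. The costs for separated impulses and for arbitrary impulses in small noise trade off exactly along $1/c_1+1/c_2=1$. Against disturbances fixed in advance, randomization brings both costs arbitrarily close to one.

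## References

[1] H. Voit and A. Annaswamy, "Adaptive switching controllers for tracking using persistent excitation," arXiv:1208.4254, 2012.

[2] H. Voit, A. Annaswamy, R. Schneider, D. Goswami, and S. Chakraborty, "Adaptive switching controllers for systems with hybrid communication protocols," *Proc. American Control Conference*, 2012.

[3] A. Masrur et al., "Timing analysis of cyber-physical applications for hybrid communication protocols," *Proc. DATE*, 2012.

[4] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[5] D. E. Miller and M. T. Shahab, "Classical d-step-ahead adaptive control revisited: Linear-like convolution bounds and exponential stability," *Proc. American Control Conference*, 2019; arXiv:1902.09372.

[6] M. T. Shahab and D. E. Miller, "Model reference adaptive control with linear-like closed-loop behavior," arXiv:2109.10611, 2021.

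[7] V. A. Bondarko and V. A. Yakubovich, "The method of recursive aim inequalities in adaptive control theory," *Int. J. Adaptive Control and Signal Processing*, vol. 6, 1992.

[8] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *Proc. AISTATS*, 2021; arXiv:2103.11055.

[9] B. Yalcin, H. Zhang, J. Lavaei, and M. Arcak, "Exact recovery for system identification with more corrupt data than clean data," *IEEE Open J. Control Systems*, 2024.

[10] J. Kim and J. Lavaei, "Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $\ell_1$-norm estimator," *Proc. American Control Conference*, 2025; arXiv:2410.03218.

[11] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, 1994.

[12] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

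[13] R. Paes Leme, C. Podimata, and J. Schneider, "Corruption-robust contextual search through density updates," *Proc. COLT*, 2022; extended version arXiv:2206.07528.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, 2002.

[15] C. Allenberg, P. Auer, L. Györfi, and G. Ottucsák, "Hannan consistency in on-line learning in case of unbounded losses under partial monitoring," *Proc. ALT*, 2006.

[16] P. Gaillard, G. Stoltz, and T. van Erven, "A second-order bound with excess losses," *Proc. COLT*, 2014.

[17] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," *Proc. ICML*, 2012.

[18] R. Vidal, S. Soatto, Y. Ma, and S. Sastry, "An algebraic geometric approach to the identification of a class of linear hybrid systems," *Proc. IEEE CDC*, 2003.

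[19] D. E. Quevedo and D. Nešić, "Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts," *IEEE Trans. Automatic Control*, vol. 56, 2011.
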